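# Nonparametric Time Effects in Irregular Correlated Random Coefficient Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correlated random coefficient panel with as many periods as coefficients, $T=p$, common time effects are learned from units whose design matrix is almost singular. Existing methods take these effects to be finite-dimensional. This paper asks how large a class of time effects such units can determine. Each period is given an unknown common function of current, past and future regressors, restricted only by the periods that enter it. For $p\ge3$ and any $T$, the average partial effect (APE) in period $t$ is identified if and only if at least $p$ periods can be reached from $t$ in the directed graph of exclusion restrictions. The statement is false for $p=2$. When $T=p$ and the unknown functions are additive across lags and leads, a three-step estimator of a weighted APE converges at the rate $n^{-(s+1)/(2s+3)}$, where $s$ is the smoothness of the conditional mean coefficient and the regressor density. No estimator is faster even when the time effects are known. We also prove asymptotic normality and, for sufficiently smooth time effects, find the minimax rate for the average structural function.

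## 1 Introduction

Consider $n$ units observed for a fixed number $T$ of periods, with $k$ continuous regressors $z_{it}$ and $p=k+1$ unit-specific coefficients:
$$Y_{it}=x_{it}'\beta_i+\psi_t(Z_i)+\varepsilon_{it},\qquad x_{it}=(1,z_{it}')',\qquad Z_i=(z_{i1},\dots,z_{iT}).\tag{1}$$
The coefficients may be correlated with $Z_i$. The function $\psi_t$, called the drift, is shared by all units.

When $T>p$, each unit has residual variation from which a parametric drift can be estimated (Chamberlain, 1992). When $T=p$, almost every unit is fitted exactly. Graham and Powell (2012) recover the linear drift $\psi_t=x_{it}'\delta_t$ from *stayers*, whose design matrix $X_i$ is nearly singular, and then average the individual estimates of the remaining *movers*. Sasaki and Ura (2026) and Chen, Jin and Ren (2026) improve the rate with local polynomials.

Chen, Jin and Ren apply the method to production functions with $T=p=4$. They estimate twelve drift parameters from 342 stayers, and report that a larger design with twenty is much noisier. Yet even twelve parameters impose a great deal: the technology must be Cobb–Douglas in every year, and past inputs cannot affect output. Any departure is absorbed into the movers' coefficients without leaving a residual. How much of this structure is needed?

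With at least two regressors, very little is needed. If $k=1$, a stayer has $z_{i1}=z_{i2}$ and says nothing about the shape of the drift. If $k\ge2$, a typical stayer does move, but within a hyperplane. Its outcomes reveal the curvature of the drift along that hyperplane, and different stayers supply all hyperplanes.

The first result is an exact order condition. Draw an arrow $l\to t$ when the period-$l$ regressors are excluded from $\psi_t$, and let $R(t)$ be the set of periods reachable from $t$. For $p\ge3$,
$$\text{the period-}t\text{ APE is identified}\iff |R(t)|\ge p .$$
For a contemporaneous drift this is the usual condition $T\ge p$. At $T=p$ it also allows each $\psi_t$ to be an arbitrary smooth function of the history up to $t$, provided only that first-period regressors do not enter the last-period drift.

The second result is that a nonparametric drift need not slow estimation. Let $T=p\ge3$ and $\psi_t=\sum_l\phi_{tl}(z_{il})$, where the unknown $\phi_{tl}$ have more than $k/2$ derivatives and each period is excluded from some equation. A weighted APE, equal to the usual one under a linear drift, can then be estimated at the rate that is minimax when the drift is known. The main step is to show that the stayers' Gram operator has a bounded inverse, so the problem is well posed.

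**Literature review.** The closest papers are those in Table 1. Hoderlein and White (2012) and Chernozhukov et al. (2015) allow nonseparable heterogeneity, and the latter add nonparametric location and scale time effects. They identify effects only for units with $z_{i1}=z_{i2}$. Pesaran and Yang (2026) shrink individual estimates under additive time effects. Chernozhukov et al. (2026) average regularized individual series estimates, and Botosaru and Powell (2026) study the distribution of the coefficients.

*Table 1. Closest results for short panels*

| Paper | Drift | Population | Result |
|---|---|---|---|
| Graham and Powell (2012) | linear | all units | rate approaching $n^{-1/3}$ |
| Sasaki and Ura (2026); Chen, Jin and Ren (2026) | linear | all units | faster rates under smoothness |
| Chernozhukov et al. (2015) | nonparametric, no lags | $z_{i1}=z_{i2}$ | identification, series estimation |
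| This paper | nonparametric, lags and leads | all units | exact order condition; minimax rate under additivity |

Several tools are borrowed. Extrapolation from movers into the trimmed region is the idea of Chen, Jin and Ren. Exponents of the form $(s+1)/(2s+3)$ already arise from their bias calculations and those of Sasaki and Ura; the new point is that they survive an infinite-dimensional drift. The compactness argument for the Gram operator is familiar from additive regression (Mammen, Linton and Nielsen, 1999). The first-step correction follows Newey (1994), and the use of several subsamples to remove nonlinear bias is in the spirit of Robins et al. (2008) and Newey and Robins (2018).

**Organization.** Section 2 proves the order condition. Section 3 defines the estimator, and Section 4 gives its limit theory and the lower bounds. The remaining proofs are in the appendices.

**Notation.** Entries of $c\in\mathbb R^p$ are numbered $0,\dots,k$, and $c_+$ is the subvector of slopes. Unit vectors are written $e_j$, and $\nabla_t$ is the gradient in $z_t$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices and Lebesgue $L^2$ for functions. The Hölder class of order $s>0$ is $C^s$, with $m=\lceil s\rceil-1$ derivatives, the last of them Hölder of order $s-m$. We write $\lesssim$ for inequality up to a constant and $\asymp$ for two-sided bounds. The index $i$ is usually dropped.

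## 2 Correlated Random Coefficient Model with a Nonparametric Drift

### 2.1 Setup

Put $\beta(Z)=\mathbb E[\beta_i\mid Z]$ and absorb $x_t'(\beta_i-\beta(Z))$ into the error. Stacking periods gives
$$Y=X\beta(Z)+\psi(Z)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0.\tag{2}$$
The drift $\psi_t$ depends only on $(z_l)_{l\in S_t}$, where $S_t\subseteq\{1,\dots,T\}$ is known and contains $t$. The average structural function and the APE are
$$\mu_t(Z)=x_t'\,\mathbb E\beta+\psi_t(Z),\qquad \theta_t=\mathbb E[\beta_+(Z)+\nabla_t\psi_t(Z)].$$

### 2.2 Identification with a Linear Drift

Let $T=p$. If $X$ is singular and $\lambda'X=0$, the coefficients drop out of $\lambda'Y$, leaving $\lambda'\psi(Z)$ and noise. Graham and Powell take $\lambda$ from the adjugate of $X$, and a rank condition then determines $\delta_t$. No other restriction is available, because wherever $X$ is invertible a change in $\psi$ can be offset by a change in $\beta$. Identification of a general drift is therefore a functional equation on the set of singular designs.

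### 2.3 Identification with a Nonparametric Drift

**Condition 1.**

1. $Z$ is supported on $\mathcal Z^T$, where $\mathcal Z\subset\mathbb R^k$ is compact and convex with nonempty interior. It has a density that is positive almost everywhere (a.e.) on $\mathcal Z^T$.
2. $\beta$ is bounded, and each $\psi_t$ is continuously differentiable.

The density may vanish or diverge on the singular set, as in Chen, Jin and Ren, and $\beta$ need not be continuous.

Write $l\to t$ if $l\notin S_t$. Let $R(t)$ be the set of endpoints of directed paths of positive length from $t$. Thus $t\in R(t)$ exactly when $t$ lies on a cycle.

**Theorem 1.** *Let $p\ge3$, let $T$ be arbitrary, and impose Condition 1.*

*(i) If $|R(t)|\ge p$, then $\beta_+(Z)+\nabla_t\psi_t(Z)$ is identified a.e., and hence so is $\theta_t$. If this holds for every $t$, then every $\mu_t$ is identified.*

*(ii) If $|R(t)|<p$, the identified set for $\theta_t$ is $\mathbb R^k$.*

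*Proof.* **Step 1 (the functional equation).** Let $(\beta,\psi)$ and $(\beta+b,\psi-F)$ be observationally equivalent. Then $F_l=x_l'b$ a.e., with $b$ bounded. For each $\lambda\in\mathbb R^T$ this gives $|\lambda'F|\le C\|X'\lambda\|$ a.e., and by continuity everywhere. So at every $Z\in\mathcal Z^T$,
$$\textstyle\sum_l\lambda_lx_l=0\quad\Longrightarrow\quad\sum_l\lambda_lF_l(Z)=0.\tag{3}$$
In particular, $F_l=F_q$ whenever $z_l=z_q$.

**Step 2 (exclusions are transitive).** Let $t,q,l$ be distinct. Suppose that $F_q$ is free of $z_t$ and that $q\to l$. Let $Z'$ be $Z$ with $z_q$ replaced by $z_l$. Then $F_l(Z)=F_l(Z')=F_q(Z')$, which is free of $z_t$. By induction along simple paths, $F_l$ is free of $z_t$ for every $l\in R(t)\setminus\{t\}$.

**Step 3 (sufficiency).** We show that $b$ agrees a.e. with a function free of $z_t$. Any $p$ rows of $X$ are a.e. linearly independent. If $R(t)\setminus\{t\}$ has at least $p$ elements, solving $p$ of the corresponding equations $x_l'b=F_l$ proves the claim.

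Otherwise $|R(t)|=p$ and $t\in R(t)$. Choose $q\in R(t)\setminus\{t\}$ with $q\to t$. Since $p\ge3$, there is also $o\in R(t)\setminus\{t,q\}$. Fix all coordinates except $z_t$ and $z_q$. Then $F_t=g(z_t)$ for a continuously differentiable $g$. For $l\in R(t)\setminus\{t\}$, Step 2 lets us set $z_t=z_l$ without changing $F_l$. Hence $F_l=g(z_l)$ for all $l\in R(t)$.

Now take $z_q=z_o+\tau(z_t-z_o)$ with $0<\tau<1$. By (3),
$$g(z_o+\tau(z_t-z_o))-g(z_o)=\tau\{g(z_t)-g(z_o)\}.$$
Dividing by $\tau$ and letting $\tau\downarrow0$ shows that $g$ is affine. So $F_l=x_l'c$ for all $l\in R(t)$, where $c$ depends only on the fixed coordinates. Thus $b=c$ a.e., which proves the claim.

The claim and $F_t=x_t'b$ give $\nabla_tF_t=b_+$ a.e., which is the first statement in (i). If the claim holds for every $t$, then $b$ is a.e. constant by Fubini's theorem, and no $\mu_t$ changes.

**Step 4 (necessity).** Let $A=R(t)$, so that $|A|\le k$. Consider polynomial vectors $b$ in $(z_l)_{l\in A\cup\{t\}}$ that satisfy $x_l'b=0$ for all $l\in A$. If $l\notin A$, no arrow leads from $A\cup\{t\}$ to $l$, so $A\cup\{t\}\subseteq S_l$. Hence $(\beta+b,\psi-Xb)$ obeys all the exclusions and generates the same data. It changes $\theta_t$ by
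$$\Gamma(b)=\mathbb E[b_+-\nabla_t(x_t'b)].$$
Since $\Gamma$ is linear, it suffices to find, for each $\lambda\in\mathbb R^k\setminus\{0\}$, such a $b$ with $\lambda'\Gamma(b)\ne0$.

Take affinely independent points $y_1,\dots,y_k$ in $\lambda^\perp$. Define the polynomial vector $\nu$ by letting $x'\nu$ be the determinant with columns $x$, $(x_l)_{l\in A}$ and $(1,y_a')'$ for $a>|A|$. Then $x_l'\nu=0$ for $l\in A$. At $(z_l)_{l\in A}=(y_1,\dots,y_{|A|})$, the vector $\nu$ is a nonzero multiple of $(0,\lambda')'$. So $\lambda'\nu_+$ is a nonzero polynomial.

If $t\in A$, take $b=(\lambda'\nu_+)\nu$, which gives $\lambda'\Gamma(b)=\mathbb E(\lambda'\nu_+)^2>0$. If $t\notin A$, take $b=g\nu$, where the polynomial $g$ solves $\lambda'\nabla_tg=-x_t'\nu$. Then $\lambda'\Gamma(b)=\mathbb E(x_t'\nu)^2>0$. $\square$

**Remark 1 (examples).** With no leads and at most $T-2$ lags, the graph contains the cycle $1\to T\to T-1\to\dots\to1$. All APEs are then identified exactly when $T\ge p$. With unrestricted histories, $R(t)=\{1,\dots,t-1\}$, and $\theta_t$ is identified exactly when $t>p$. So at $T=p$, dropping the single exclusion $1\to T$ destroys identification in every period.

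**Remark 2 (one regressor).** Let $T=p=2$ and $S_t=\{t\}$, so that $|R(t)|=p$. The vector $b=(-z_1z_2(z_1+z_2),\,z_1^2+z_1z_2+z_2^2)'$ satisfies $x_t'b=z_t^3$ in both periods. It changes $\theta_1+\theta_2$ by $-\mathbb E(z_1-z_2)^2\neq0$. Theorem 1 therefore fails in the two-period example that usually illustrates the model.

## 3 Estimation

From now on $T=p\ge3$, $\mathcal Z=[0,1]^k$, and
$$\psi_t(Z)=\sum_{l\in S_t}\phi_{tl}(z_l).\tag{4}$$
Each $\phi_{tl}$ may involve all $k$ regressors jointly. Fix a period $t_0$, a regressor $j$, and a known, continuously differentiable density $\pi$ on $\mathcal Z$ that vanishes on the boundary. The target is
$$\theta=\mathbb E\beta_j+\int\pi\,\partial_j\phi_{t_0t_0}=\mathbb E\beta_j+\Lambda(\phi),\qquad \Lambda(g)=-\int g_{t_0t_0}\,\partial_j\pi .$$
Such weights are standard for average derivatives (Newey and Stoker, 1993). The random coefficient is still averaged over all units. Under a linear drift, $\theta=\mathbb E\beta_j+\delta_{t_0j}$ for every $\pi$.

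**The index.** Write $z_t=(v_t,w_t)$, where $v_t$ is regressor $j$ and $w_t\in\mathbb R^{k-1}$. Let $\tilde X$ be $X$ without the column $v=(v_1,\dots,v_T)'$. Define
$$\tilde u'y=\det(y,\tilde X)\ \text{ for all }y,\qquad u=\tilde u/\|\tilde u\|,\qquad\rho=u'v .$$
The vector $u$ depends only on $w=(w_1,\dots,w_T)$. Also $|\rho|=|\det X|/\|\tilde u\|$ is the length of the residual from regressing $v$ on the other columns. For an array $g=(g_{tl})_{l\in S_t}$ of functions, put $Dg=\sum_t u_t\sum_{l\in S_t}g_{tl}(z_l)$. Then
$$u'Y=\rho\,\beta_j(Z)+D\phi+u'\epsilon.\tag{5}$$

We use $\rho$ because it is linear in $v$ with a unit coefficient vector. The determinant is less well behaved. For $T=3$ and independent standard normal regressors, $\det X/\sqrt3$ has the Laplace density, which has a kink at zero.

**The sieve.** Give arrays the norm $\|g\|^2=\sum\|g_{tl}\|^2$. Let $\mathcal N$ be the finite-dimensional space of arrays such that $g_{tl}$ is constant for $l\neq t$ and $\sum_lg_{tl}(z_l)=x_t'c$ for a common $c$. Let $\mathcal G=\mathcal N^\perp$. Moving $c$ into $\beta$ changes neither the data nor $\mu_t$, so we normalize $\phi\in\mathcal G$.

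Split $\mathcal Z$ into $J$ equal cubes. Let $\mathcal G_J\subset\mathcal G$ consist of the arrays that are polynomials of degree less than $r$ on each cube, where $r>1$ is the smoothness of the drift. Applying $D$ and $\Lambda$ to an orthonormal basis of $\mathcal G_J$ gives vectors $P(Z)$ and $\Lambda_J$.

Split the sample into $B+2$ folds of nearly equal size, with averages $\mathbb E_0,\dots,\mathbb E_B$ and $\mathbb E_*$. The last fold has size $n_*$. Let $h\le1/(4T)$ be a bandwidth.

**Step 1: the drift.** With a kernel $K$ and $\chi(x)=\{x(1-x)\}^{m+1}$, give the stayers the weight
$$\kappa=\frac1hK\Big(\frac\rho h\Big)\omega,\qquad\omega=\sum_{q=1}^T\omega_q,\qquad\omega_q=\prod_t|u_t|^{m+2}\prod_{t\ne q}\chi(v_t).$$
The factor $\omega$ removes edge effects, while leaving each period in turn free to reach the edge of $\mathcal Z$. Put $\hat Q=\mathbb E_0[\kappa PP']$ and $\hat c_0=0$, and iterate
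$$\hat c_\ell=\hat c_{\ell-1}+\hat Q^{-1}\mathbb E_\ell\big[\kappa P\,(u'Y-P'\hat c_{\ell-1})\big],\qquad\ell=1,\dots,B.\tag{6}$$
Let $\hat\phi\in\mathcal G_J$ have coefficients $\hat c_B$, and let $\hat\psi$ be the implied drift.

**Step 2: extrapolation from the movers.** Let $o$ maximize $|u_o|$. As $v_o$ runs over $[0,1]$ with everything else fixed, $\rho/h$ sweeps a known interval $I$ of length at least 4. If $I$ misses $(-1,1)$, set $a_I=0$. Otherwise $I$ contains $[1,2]$ or $[-2,-1]$; let $I^*$ be the union of those it contains. Let $a_I$ vanish off $I^*$ and equal on $I^*$ the polynomial of degree at most $m$ with
$$\int_{I^*}a_I(x)\,x^i\,dx=\int_{I\cap(-1,1)}x^i\,dx,\qquad i=0,\dots,m.\tag{7}$$
The mover weight is $M=\rho^{-1}\{1[|\rho|\ge h]+a_I(\rho/h)\}$. The second term makes the movers next to the threshold stand in for the trimmed units.

**Step 3: the average partial effect.** Put
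$$\hat\gamma=\hat Q^{-1}(\Lambda_J-\mathbb E_0[MP]),\qquad\hat M=M+\kappa P'\hat\gamma,$$
$$\hat\theta=\Lambda(\hat\phi)+\mathbb E_*[\hat M(u'Y-D\hat\phi)],\qquad\hat\sigma^2=\mathbb E_*[\hat M^2(u'Y-D\hat\phi)^2].$$
The term $\kappa P'\hat\gamma$ cancels the first-order effect of estimating the drift.

To estimate $\mu_t$, form $\tilde\beta_j=Mu'(Y-\hat\psi)$ for each $j=1,\dots,k$, using the $M$ and $u$ of that regressor. Set $\hat\beta_j=\mathbb E_*\tilde\beta_j$ and $\hat\beta_0=\mathbb E_*[Y_1-\hat\psi_1-\sum_jz_{1j}\tilde\beta_j]$. Then $\hat\mu_t(Z)=x_t'\hat\beta+\hat\psi_t(Z)$.

## 4 Asymptotic Theory

### 4.1 Main result

Fix $s>0$, $r>k/2$ and $C_0\ge T(T+2)$. Write $N=nh$ and $b_n=h^{s+1}+J^{-r/k}$.

**Condition 2.**

1. The data are i.i.d. from (2) and (4), with $T=p\ge3$ and $\mathcal Z=[0,1]^k$.
2. Every period is excluded from at least one equation.
3. $\mathbb E[\|\epsilon\|^4\mid Z]\le C_0$ and $\operatorname{Var}(\epsilon\mid Z)\succeq I_T/C_0$.

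Part 2 is the order condition for the additive model. If period $l$ entered every equation, any smooth function of $z_l$ could be moved between the drifts and the random intercept. Part 3 allows heteroskedasticity and serial correlation.

**Condition 3.**

1. The density $f$ of $Z$ is at least $1/C_0$, and $f$ and $\beta$ have $C^s$ norms at most $C_0$.
2. Each $\phi_{tl}$ has $C^r$ norm at most $C_0$.

No rank condition is assumed; it is proved in Lemma 4. With three inputs, as in the application of Chen, Jin and Ren, two bounded derivatives of the drift suffice. Let $\mathcal P$ be the class of distributions satisfying Conditions 2 and 3.

**Condition 4.**

1. $K$ is bounded and supported on $[-1,1]$, with $\int K=1$ and $\int x^iK(x)\,dx=0$ for $1\le i\le m+1$.
2. $h\to0$, and for some $\varepsilon>0$ we have $N\ge n^\varepsilon$, $J\le N^{1-\varepsilon}$ and a fixed $B>1/\varepsilon$.

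**Theorem 2.** *Under Conditions 2–4, the following hold uniformly over $\mathcal P$.*

*(i) (Rate.) If $b_n\lesssim N^{-1/2}$, then $\hat\theta-\theta=O_p(N^{-1/2})$. In particular, $h\asymp n^{-1/(2s+3)}$ and $J\asymp N^\vartheta$ with $k/(2r)<\vartheta<1$ give*
$$\hat\theta-\theta=O_p\big(n^{-(s+1)/(2s+3)}\big).$$

*(ii) (Inference.) If $b_n=o(N^{-1/2})$, then $\sqrt{n_*}\,(\hat\theta-\theta)/\hat\sigma$ converges in distribution to a standard normal, and $\hat\sigma^2$ is of exact order $1/h$ in probability.*

*(iii) (Structural function.) $\|\hat\mu_t-\mu_t\|=O_p(b_n+\sqrt{J/N})$. With $\tau=n^{-1/(2r+k+r/(s+1))}$, $J\asymp\tau^{-k}$ and $h\asymp\tau^{r/(s+1)}$, this is*
$$O_p\big(n^{-1/(2+k/r+1/(s+1))}\big).$$

### 4.2 Optimality

**Theorem 3.** *There is $c>0$ such that, for all large $n$ and all estimators $\tilde\theta$ and $\tilde\mu_t$:*

*(i) $\displaystyle\sup_{\mathcal P:\ \psi=0}\Pr\big(|\tilde\theta-\theta|\ge c\,n^{-(s+1)/(2s+3)}\big)\ge c$;*

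*(ii) if $r\ge s+1$, then $\displaystyle\sup_{\mathcal P}\Pr\big(\|\tilde\mu_t-\mu_t\|\ge c\,n^{-1/(2+k/r+1/(s+1))}\big)\ge c$.*

**Remark 3.** Part (i) is a benchmark in which the drift is known to be zero, and Theorem 2(i) matches it. The dimension of the drift therefore affects the constant but not the rate for the APE. In part (ii), ordinary nonparametric regression would give $n^{-1/(2+k/r)}$. The extra term $1/(s+1)$ is the exact cost of having to learn the drift from stayers.

## 5 Conclusion

With two or more regressors, stayers determine far more than a linear drift. The order condition $T\ge p$ becomes $|R(t)|\ge p$, and additive nonparametric drifts leave the optimal rate for the APE unchanged.

The estimation theory is narrower than the identification theory. It requires additivity across periods and a density bounded above and below, so it does not cover the degenerate densities of Chen, Jin and Ren. Rates under interactions across periods remain open, as does the optimal rate for $\mu_t$ when $r<s+1$. The constant in Lemma 4 is not explicit, and no finite-sample evidence is offered here.

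## Appendix A. Lemmas

Constants are uniform over $\mathcal P$. The normalization $\phi\in\mathcal G$ multiplies the Hölder bounds by at most a constant.

**Lemma 1 (standard results).**

*(i) (Tropp, 2012, Theorem 1.4.) Let $A_i$ be independent, centred, symmetric $d\times d$ matrices with $\|A_i\|\le L$, and put $V=\|\sum_i\mathbb EA_i^2\|$. Then $\Pr(\|\sum_iA_i\|\ge x)\le2d\exp\{-x^2/(2V+2Lx/3)\}$.*

*(ii) (Tsybakov, 2009, Theorems 2.2 and 2.5.) Let the parameters of laws $\mathbb P_0,\dots,\mathbb P_L$ be pairwise at least $2\delta$ apart. Suppose either that $L=1$ and $\mathrm{KL}(\mathbb P_1,\mathbb P_0)$ is bounded, or that $L\ge2$ and every $\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le(\log L)/10$. Then any estimator errs by at least $\delta$, under one of these laws, with probability bounded away from zero.*

*(iii) (Tsybakov, 2009, Lemma 2.9.) For $d\ge8$, there are at least $2^{d/8}$ nonzero vectors in $\{0,1\}^d$ at Hamming distance at least $d/8$ from each other and from zero.*

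**Lemma 2.** *We have $|\kappa\rho|+|M\rho|\lesssim1$, $|\kappa|+|M|\lesssim1/h$ and $\mathbb E[\kappa^2+M^2]\lesssim1/h$. For every array $g$,*
$$\mathbb E|\kappa Dg|\lesssim\|g\|,\qquad\mathbb E[(\kappa^2+M^2)(Dg)^2]\lesssim\|g\|^2/h .$$

**Lemma 3.** *For every array $g$ and every function $G(Z)$ of bounded $C^s$ norm,*
$$\text{(i) }|\mathbb E[\kappa\rho\beta_jDg]|\lesssim h^{s+1}\|g\|,\quad\text{(ii) }|\mathbb E[(M\rho-1)G]|\lesssim h^{s+1},\quad\text{(iii) }|\mathbb E[MG\,Dg]|\lesssim\|g\|.$$

**Lemma 4.** *There is $c>0$ such that $\mathbb E[\kappa(Dg)^2]\ge c\|g\|^2$ for all $g\in\mathcal G$ and all small $h$.*

The proofs integrate over one coordinate $v_o$ at a time. For a.e. $w$, all entries of $u$ are nonzero. Write $\rho=u_o(v_o-v^*)$, and let $\rho_0,\rho_1$ be the values of $\rho$ at $v_o=0,1$. Because $\sum_tu_t=0$ and $\|u\|=1$,
$$\text{for every }l\text{ there is }o\ne l\text{ with }|u_o|\ge1/T.\tag{8}$$
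Indeed, otherwise $\|u\|^2<\{(T-1)^2+T-1\}/T^2<1$. By (8), for fixed $w$ and uniform $v$, the variables $\rho_0$ and $\rho_1$ have densities bounded by $T$.

*Proof of Lemma 2.* For nonnegative functions $H_1,H_2$, integrating first over the coordinate given by (8) shows that
$$\mathbb E[H_1(\rho)H_2(z_l)]\lesssim\int_{\mathbb R}H_1\int_{\mathcal Z}H_2.\tag{9}$$
The functions $a_I$ are uniformly bounded, since there are three possible sets $I^*$ and the moments in (7) are bounded. Hence $|M|\lesssim1/\max(|\rho|,h)$. Also $|\kappa|\lesssim h^{-1}1[|\rho|\le h]$. The claims follow from these bounds and (9). $\square$

*Proof of Lemma 3.* **(i)** Consider one term $\omega_qu_tg_{tl}(z_l)$. As $T\ge3$, we can choose $o\notin\{q,l\}$. The function $H(v_o)=\chi(v_o)f\beta_j$, extended by zero, has bounded $C^s(\mathbb R)$ norm. The kernel annihilates $x$ times its Taylor polynomial of degree $m$, so
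$$\int\frac1hK\Big(\frac\rho h\Big)\rho H\,dv_o=\frac h{|u_o|}\int xK(x)H\Big(v^*+\frac{hx}{u_o}\Big)dx=O\big((h/|u_o|)^{s+1}\big).$$
The factor $|u_o|^{m+2}$ in $\omega_q$ absorbs the denominator. Integrating over the other coordinates gives (i).

**(ii)** Take $o$ as in Step 2 of Section 3 and put $x=\rho/h$, so that $dv_o\le Th\,dx$. The function $M\rho-1=a_I(x)-1[|x|<1]$ is bounded and vanishes off $I\cap[-2,2]$. By (7), it is orthogonal on $I$ to polynomials of degree at most $m$. On $I\cap[-2,2]$, the function $Gf$ is within $O(h^s)$ of such a polynomial. This proves (ii).

**(iii)** The part of $M$ involving $a_I$ is $O(h^{-1})1[|\rho|\le2h]$ and is covered by (9). For the other part, fix a term $u_tg_{tl}(z_l)$ and choose $o\ne l$ by (8). As a function of $\rho$, $Gf$ differs by $O(|\rho|^{\min(s,1)})$ from its value at the point of the range closest to zero. An antiderivative of $\rho^{-1}1[|\rho|\ge h]$ is $\log\max(|\rho|,h)$. Therefore
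$$\Big|\int\rho^{-1}1[|\rho|\ge h]\,Gf\,dv_o\Big|\lesssim1+\big|\log|\rho_0|\big|+\big|\log|\rho_1|\big|.$$
The right side has bounded $L^2$ norm, because $\rho_0$ and $\rho_1$ are bounded and have bounded densities. The Cauchy–Schwarz inequality gives (iii). $\square$

*Proof of Lemma 4.* Set $g_{tl}=0$ for $l\notin S_t$ and write $g_{\cdot l}=(g_{1l},\dots,g_{Tl})'$, so that $Dg=\sum_lu'g_{\cdot l}(z_l)$. Let $\Pi$ be the measure on $\{\rho=0\}$ that is Lebesgue measure in $w$ and surface measure in $v$. For any $o$, it has density $|u_o|^{-1}1[0<v^*<1]$ in the coordinates $(v_{-o},w)$.

**Step 1 (passing to exact stayers).** We show that
$$\mathbb E[\kappa(Dg)^2]=\int(Dg)^2\omega f\,d\Pi+o(1)\|g\|^2,\tag{10}$$
uniformly in $g$ and $f$. For a square term $\omega_q(u'g_{\cdot l})^2$, integrate over $v_o$ with $o\notin\{q,l\}$. As in Lemma 3(i), the integral of $h^{-1}K(\rho/h)\omega_qf$ is uniformly within $O(h^{\min(s,1)})$ of its limit.

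For a cross term in $z_l$ and $z_{l'}$, with $l\ne l'$, integrate $\kappa f$ over $v_o$ with $o\notin\{l,l'\}$. The same error bound holds unless $\min(|\rho_0|,|\rho_1|)\le h$. That event has Lebesgue measure $O(h)$, and the error is bounded on it. The error thus tends to zero in $L^2$. Since $\|g_{tl}(z_l)g_{t'l'}(z_{l'})\|=\|g_{tl}\|\|g_{t'l'}\|$, the Cauchy–Schwarz inequality gives (10).

As $f\ge1/C_0$, it remains to bound $\mathcal Q(g)=\int(Dg)^2\omega\,d\Pi$ from below. This form does not depend on $f$.

**Step 2 (an invertible operator plus a compact one).** The cross terms of $\mathcal Q$ have bounded kernels on $\mathcal Z^2$, so they define a compact operator. The square terms equal $\sum_l\int A_l(z,g_{\cdot l}(z))\,dz$, where, for a fixed $o\ne l$,
$$A_l(z_l,\xi)=\int(u'\xi)^2\,\omega\,|u_o|^{-1}1[0<v^*<1]\,dv_{-\{l,o\}}\,dw_{-l}\lesssim\|\xi\|^2.$$
Set the integrand to zero where some $\tilde u_t=0$. It is then lower semicontinuous, and by Fatou's lemma so is $A_l$.

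We claim that $A_l(z_l,\xi)>0$ for every $z_l\in\mathcal Z$ and every $\xi$ whose entries are not all equal. Choose $t$ with $\xi_t\ne\xi_l$. If $w_t=w_l$ and the other points are in general position, $\tilde u$ is a nonzero multiple of $e_t-e_l$. So $\tilde u'\xi$ is a nonzero polynomial in $w_{-l}$. The same argument applies to each entry of $\tilde u$.

Take a hyperplane in $\mathbb R^k$ that passes through $z_l$, meets the open cube, and is the graph of an affine function of the last $k-1$ coordinates. Place the other $T-1$ points on it, inside the open cube and off the zeros of these polynomials. There $\rho=0$, $\omega_l>0$ and $u'\xi\ne0$. The integrand is therefore positive on an open set, which proves the claim.

By Condition 2.2, $g_{\cdot l}$ has an entry that is identically zero. The unit vectors with that entry zero form a compact set, and none has all entries equal. Hence $A_l(z,g_{\cdot l}(z))\ge c\|g_{\cdot l}(z)\|^2$.

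The nonnegative operator associated with $\mathcal Q$ is thus invertible plus compact. It has closed range, so it is bounded below on the orthogonal complement of its null space. It suffices to show that this null space lies in $\mathcal N$.

**Step 3 (the null space on one hyperplane).** Suppose $\mathcal Q(g)=0$. On $\{\rho=0\}$ we have $v=\tilde X\gamma$ for some $\gamma\in\mathbb R^k$, and $\Pi$ has a positive density in $(\gamma,w)$ a.e. Put
$$\mathcal W_\gamma=\{y\in(0,1)^{k-1}:0<(1,y')\gamma<1\},\qquad g^\gamma_{tl}(y)=g_{tl}((1,y')\gamma,y).$$
By Fubini's theorem, for a.e. $\gamma$,
$$\sum_l\tilde u(w)'g^\gamma_{\cdot l}(w_l)=0\quad\text{a.e. on }\mathcal W_\gamma^T.$$
Fix such a $\gamma$ with $\mathcal W_\gamma$ nonempty. The vector $\tilde u$ is affine in each $w_l$. Hence, for a.e. $w_{-l}\in\mathcal W_\gamma^{T-1}$, the function
$$w_l\mapsto\tilde u(w)'g^\gamma_{\cdot l}(w_l)\tag{11}$$
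is a.e. affine. Its class modulo affine functions depends polynomially on $w_{-l}$. So (11) is a.e. affine for every $w_{-l}\in\mathbb R^{(k-1)(T-1)}$.

Let equation $q$ exclude period $l$, and take any $t\notin\{l,q\}$. Setting $w_t=w_q$ gives $\tilde u=\pm V(w_l)(e_t-e_q)$, where $V$ is the determinant of $\tilde X$ without row $q$. By choosing the remaining $k-1$ rows, $V$ can be made any nonconstant affine function of $w_l$, up to scale. Since $g_{ql}=0$, the product $Vg^\gamma_{tl}$ is affine for all these $V$, and by linearity for all affine $V$. Taking $V=1$ and then $V=g^\gamma_{tl}$ shows that $g^\gamma_{tl}$ is constant.

Thus $g^\gamma_{tl}$ is constant for every $t\ne l$. Now $\tilde u_l$ is free of $w_l$ and generically nonzero, so (11) also shows that $g^\gamma_{ll}$ is affine.

**Step 4 (joining the hyperplanes).** Fix the slopes in $\gamma$ outside a null set and vary the intercept. The resulting hyperplanes fill the open cube. For every direction $e$ parallel to them, Step 3 gives $\partial_eg_{tl}=0$ for $t\ne l$ and $\partial_e^2g_{ll}=0$, in the sense of distributions. Because $k\ge2$, these directions are dense in $\mathbb R^k$. So $g_{tl}$ is constant on $\mathcal Z$ for $t\ne l$, and $g_{ll}$ is affine.

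It follows that $\sum_lg_{tl}(z_l)=x_t'c_t$ for some vectors $c_t$, and that $\sum_t\tilde u_tx_t'c_t=0$ is a polynomial identity in $(\gamma,w)$. Setting $w_t=w_l$ gives $c_t=c_l$. Hence $g\in\mathcal N$. $\square$

## Appendix B. Proofs of the main theorems

*Proof of Theorem 2.* **Step 1 (the preliminary fold).** Let $\phi_J$ be the $L^2$ projection of $\phi$ on the piecewise polynomial arrays. These arrays include $\mathcal N$, so $\phi_J\in\mathcal G_J$. Call its coefficient vector $c_J$. Taylor expansion and equivalence of norms on each cube give
$$\sup|\phi-\phi_J|\lesssim J^{-r/k},\qquad\sup\|P\|^2\lesssim J.$$

Put $Q=\mathbb E[\kappa PP']$ and $\eta=(J\log n/N)^{1/2}$, which tends to zero. By Lemma 2, $\|\kappa PP'\|\lesssim J/h$ and $\|\mathbb E[\kappa^2\|P\|^2PP']\|\lesssim J/h$. Also $\mathbb E\|(\mathbb E_0-\mathbb E)[MP]\|^2\lesssim J/N$. By Lemma 1(i) and Markov's inequality, with probability tending to one,
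$$\|\hat Q-Q\|+\|(\mathbb E_0-\mathbb E)[MP]\|\lesssim\eta.$$

From now on we condition on fold 0 and work on this event. Lemma 4 gives $\|\hat Q^{-1}\|\lesssim1$. Since $\|\Lambda_J\|\lesssim1$, Lemma 3(iii) gives $\|\hat\gamma\|\lesssim1$. Hence $\mathbb E\hat M^2\lesssim1/h$, and
$$\|\mathbb E[\hat MP]-\Lambda_J\|=\|(\mathbb E-\mathbb E_0)[MP]+(Q-\hat Q)\hat\gamma\|\lesssim\eta.\tag{12}$$

**Step 2 (the iteration).** Let $\zeta_\ell=\hat c_\ell-c_J$ and $\Sigma_\ell=\mathbb E[\zeta_\ell\zeta_\ell']$. By (5),
$$U:=u'Y-P'c_J=\rho\beta_j+D(\phi-\phi_J)+u'\epsilon.$$
We have $\mathbb E[U^2\mid Z]\lesssim1$, and Lemmas 2 and 3(i) give $\|\mathbb E[\kappa PU]\|\lesssim b_n$. Equation (6) becomes
$$\zeta_\ell=(I-\hat Q^{-1}Q)\zeta_{\ell-1}+\hat Q^{-1}\mathbb E[\kappa PU]+\hat Q^{-1}(\mathbb E_\ell-\mathbb E)[\kappa P(U-P'\zeta_{\ell-1})],$$
with $\zeta_{\ell-1}$ held fixed in the last term. Fold $\ell$ is independent of $\zeta_{\ell-1}$. For a unit vector $\xi$, the second moment of the last term in direction $\xi$ is therefore at most a constant times
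$$\frac1n\mathbb E\big[\kappa^2(\xi'\hat Q^{-1}P)^2(1+P'\Sigma_{\ell-1}P)\big]\lesssim\frac{1+J\|\Sigma_{\ell-1}\|}N.$$
Using $\|P\|^2\lesssim J$ and $\|\mathbb E[\kappa^2PP']\|\lesssim1/h$, its expected squared norm is $O\{(J/N)(1+\operatorname{tr}\Sigma_{\ell-1})\}$. Consequently
$$\|\Sigma_\ell\|\lesssim\eta^2\|\Sigma_{\ell-1}\|+b_n^2+\frac1N,\qquad\operatorname{tr}\Sigma_\ell\lesssim\eta^2\operatorname{tr}\Sigma_{\ell-1}+b_n^2+\frac JN.$$
Now $\operatorname{tr}\Sigma_0\lesssim1$, and $\eta^{2B}\lesssim1/N$ by Condition 4. So
$$\|\Sigma_B\|\lesssim b_n^2+1/N,\qquad\operatorname{tr}\Sigma_B\lesssim b_n^2+J/N.\tag{13}$$

**Step 3 (part (i)).** Let $b_n\lesssim N^{-1/2}$ and $\Delta=\phi-\hat\phi$. By (5),
$$\hat\theta-\theta=\mathbb E_*[\hat Mu'\epsilon]+\{\mathbb E_*[\hat M\rho\beta_j]-\mathbb E\beta_j\}+\{\mathbb E_*[\hat MD\Delta]-\Lambda(\Delta)\}.$$
The first bracket has mean $O(h^{s+1})$ by Lemma 3(i) and (ii). Its variance is $O(1/n)$, because $|\hat M\rho|\lesssim1+|P'\hat\gamma|$ has bounded second moment.

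Given folds $1,\dots,B$, the second bracket has mean
$$\mathbb E[\hat MD(\phi-\phi_J)]-\Lambda(\phi-\phi_J)-(\mathbb E[\hat MP]-\Lambda_J)'\zeta_B.$$
The first two terms are $O(J^{-r/k})$ by Lemmas 2 and 3(iii). The last is $O_p(\eta N^{-1/2})$ by (12) and (13), since the vector multiplying $\zeta_B$ depends only on fold 0. For the variance, averaging also over folds $1,\dots,B$,
$$h\,\mathbb E[\hat M^2(D\Delta)^2]\lesssim J^{-2r/k}+J\|\Sigma_B\|\to0.\tag{14}$$
Therefore
$$\hat\theta-\theta=\mathbb E_*[\hat Mu'\epsilon]+O_p(b_n)+o_p(N^{-1/2}).\tag{15}$$
The leading term is centred with variance $O(1/N)$, which proves (i).

**Step 4 (part (ii)).** Let $\sigma_n^2=\mathbb E[\hat M^2(u'\epsilon)^2]$. On $2h<|\rho|\le3h$ we have $\hat M=1/\rho$. This event has probability at least $ch$, because $[0,1]^T$ contains the ball of radius $1/2$ around $v=(1/2,\dots,1/2)'$, where $\rho=0$. Thus $\sigma_n^2\asymp1/h$.

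Since $\hat M^2\lesssim J/h^2$,
$$\frac{\mathbb E[\hat M^4(u'\epsilon)^4]}{n\sigma_n^4}\lesssim\frac JN\to0.$$
Lyapunov's theorem shows that $\sqrt{n_*}\,\mathbb E_*[\hat Mu'\epsilon]/\sigma_n$ is asymptotically standard normal. Chebyshev's inequality gives $\mathbb E_*[\hat M^2(u'\epsilon)^2]/\sigma_n^2\to_p1$. By (14) and $\mathbb E[\hat M^2\rho^2]\lesssim1$, the other terms in $\hat\sigma^2$ are negligible. So $\hat\sigma/\sigma_n\to_p1$, and (15) gives (ii).

**Step 5 (part (iii)).** By (13), $\|\Delta\|=O_p(b_n+\sqrt{J/N})$. Fix $\hat\phi$ and let $G$ be $1$ or $z_{1j}$. By Lemma 3(ii) and (iii), $\mathbb E_*[G\tilde\beta_j]$ estimates $\mathbb E[G\beta_j]$ with bias $O(h^{s+1}+\|\Delta\|)$. By Lemma 2, its variance is $O\{(1+\|\Delta\|^2)/N\}$. Finally,
$$\mathbb E\beta_0=\mathbb E[Y_1-\psi_1]-\sum_{j=1}^k\mathbb E[z_{1j}\beta_j].$$
So $\hat\beta-\mathbb E\beta$ obeys the same bound as $\|\Delta\|$, and (iii) follows. $\square$

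*Proof of Theorem 3.* Take $f\equiv1$ and independent standard normal errors. The Kullback–Leibler divergence from the model $\beta=0$, $\psi=0$ is then $\frac n2\mathbb E\|X\beta+\psi\|^2$. Below, $c_0$ is a small constant.

**Step 1 (a smooth ridge matrix).** Let $H=h^2(X'X+h^2I)^{-1}$. The matrices $H$ and $HX'/h$ are blocks of $(I+S)^{-1}$, where
$$S=\frac1h\begin{pmatrix}0&-X'\\X&0\end{pmatrix}.$$
As $S$ is skew-symmetric, $\|(I+S)^{-1}\|\le1$. Hence the $i$th derivatives of both blocks with respect to $Z$ are $O(h^{-i})$. We also use the fact that a function whose $i$th derivatives are $O(h^{s-i})$ for $i\le m+1$ has bounded $C^s$ norm.

For $j\ge1$, the partitioned inverse formula gives
$$H_{jj}=\frac{h^2}{\min_\gamma\{\|v-\tilde X\gamma\|^2+h^2(1+\|\gamma\|^2)\}}\le\frac{h^2}{\rho^2+h^2}.$$
So $\mathbb EH_{jj}\lesssim h$ by (9). Conversely, $H_{jj}\ge c$ when $|\rho|\le h$ and the smallest singular value of $\tilde X$ exceeds a small constant. That event has probability at least $ch$, so $\mathbb EH_{jj}\asymp h$. Finally, $x_1'Hx_1\le h^2$ gives $H_{00}\lesssim h^2+\sum_{j\ge1}H_{jj}$. Thus $\mathbb E\operatorname{tr}H\lesssim h$.

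**Step 2 (part (i)).** Let $h=n^{-1/(2s+3)}$, $\psi=0$ and $\beta=c_0h^sHe_j$. By Step 1, this model lies in $\mathcal P$ and has $\theta\asymp h^{s+1}$. Since $\|XHe_j\|^2\le h^2H_{jj}$, its divergence is $O(nh^{2s+3})=O(1)$. Lemma 1(ii) gives (i).

**Step 3 (part (ii)).** Take $\tau\asymp n^{-1/(2r+k+r/(s+1))}$ with $1/\tau$ an integer, and put $h=\tau^{r/(s+1)}$. Since $r\ge s+1$, we have $h\le\tau$. Fix a smooth nonzero function that is supported inside $\mathcal Z$ and orthogonal to affine functions. Rescale it to each of the $\tau^{-k}$ cubes of side $\tau$, and multiply it by $c_0\tau^r$. Let $g$ be a sum of these bumps, selected by a vector from Lemma 1(iii).

Set $\phi_{tt}=g$, set all other drift components to zero, and put
$$\beta=-h^{-2}HX'e_t\,g(z_t).$$
The $i$th derivatives of $\beta$ are $O(c_0\tau^rh^{-1-i})=O(c_0h^{s-i})$, so the model lies in $\mathcal P$. Its conditional mean is
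$$X\beta+\psi=h^2(XX'+h^2I)^{-1}e_t\,g(z_t).$$
Because $X$ is square, the matrix here has the same eigenvalues as $H$, all in $(0,1]$. The divergence is therefore at most
$$Cc_0^2\,n\tau^{2r}\,\mathbb E\operatorname{tr}H\lesssim c_0^2\,nh\tau^{2r}\asymp c_0^2\tau^{-k}.$$
Each $\mu_t$ equals $g$ plus an affine function, and the bumps are orthogonal to affine functions. So distinct models have structural functions at least $c\tau^r$ apart. For small $c_0$, Lemma 1(ii) gives (ii). $\square$

## References

Botosaru, I. and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman and W. K. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

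Chernozhukov, V., I. Fernández-Val, S. Hoderlein, H. Holzmann and W. Newey (2015). Nonparametric identification in panels using quantiles. *Journal of Econometrics* 188, 378–392.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. *Journal of Econometrics* 168, 300–314.

Mammen, E., O. Linton and J. Nielsen (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics* 27, 1443–1490.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

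Newey, W. K. and T. M. Stoker (1993). Efficiency of weighted average derivative estimators and index models. *Econometrica* 61, 1199–1223.

Pesaran, M. H. and L. Yang (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Sasaki, Y. and T. Ura (2026). Slow movers in panel data. *Econometric Theory*. arXiv:2110.12041.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
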